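# Whom to Assay? Minimax Biomarker Sampling for Treatment Selection

Claude

*Autonomous unpublished manuscript*

### Summary

When treatment carries no burden of its own, a treatment-selection rule can be derived from markers measured only on the cases of a randomized trial. We ask whether this is the best use of a limited number of assays, and what should replace it when treatment does carry a burden. In a large cohort, it is exactly minimax to split participants into two groups and to sample within each in proportion to the distance of their total burden from the pooled median. This holds for every number of assays, against all adaptive designs, and for every decision problem concerning the net benefit of treatment rules. For a binary outcome with risks summing to at most one, treated controls need never be assayed, and the case-only design is minimax if treatment has no burden. When a positive fraction of the cohort is assayed and the arms have equal mean burden, we obtain the sharp constant in the minimax regret for every stratified design and every Vapnik–Chervonenkis (VC) class of rules. We illustrate the results with an HIV vaccine trial.

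### Keywords

Biomarker; Case-only Design; Minimax Regret; Randomized Trial; Treatment Selection; Two-phase Sampling

## 1. Introduction

Treatment-selection markers are often measured on stored specimens after the outcomes of a trial are known. Huang and Fong (2014) wrote the total burden of disease and treatment as a weighted 0–1 loss. They obtained case-only weights, control-only weights, and a one-parameter family of mixtures. They pointed out that without treatment burden the first two need markers from only one outcome group, and they compared the weights at a fixed trial size. Their family suggests a question of design. If only $m$ specimens can be assayed, whose should they be?

Work on two-phase studies mostly optimizes the asymptotic variance for a specified finite-dimensional parameter (McIsaac and Cook, 2014; Tao et al., 2020; Wang et al., 2023). For randomized trials, Dai et al. (2016) added controls to the case-only design under a Cox model, and Janes et al. (2015) studied designs for evaluating a marker. A separate literature bounds the regret of learned rules up to constant factors when markers are observed on everyone (Kitagawa and Tetenov, 2018; Athey and Wager, 2021).

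The closest earlier work is that of Beygelzimer and Langford (2009). To reduce treatment selection to classification, they subtracted an offset from the outcome and resampled by the absolute weight, following Zadrozny et al. (2003). They also noted that a median offset minimizes their regret bound. Our design is their resampling step, used to choose specimens. Their lower bound concerns reductions to a black-box classifier, and does not determine what can be learned from $m$ assays.

We prove that nothing is lost by this design. For any two outcome distributions, choosing and analyzing $m$ assays from a large cohort has the same minimax risk as an explicit two-sample problem with $m$ observations. We then treat budgets large enough to exhaust some strata, where the median must be replaced by a different center.

Section 2 presents the designs and the theory. Section 3 compares common designs, Section 4 considers the RV144 trial, and Section 5 discusses limitations. Proofs are in the Appendix.

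## 2. Method

Let $X\in\mathcal X$ be a vector of markers, $Y(0),Y(1)$ the potential outcomes, and $\delta\ge0$ the treatment/disease burden ratio. Treatment $T$ is independent of these variables, with $P(T=t)=e_t\in(0,1)$, and $Y=Y(T)$. The potential burdens are $B_0=Y(0)$ and $B_1=Y(1)+\delta$. Their distributions $F_0,F_1$ have finite means. The observed burden is $B=Y+\delta T$.

A rule $A:\mathcal X\to\{0,1\}$ has total burden $E(B_0)-\nu(A)$, where
$$\nu(A)=E\{A(X)(B_0-B_1)\}$$
is its net benefit. Identifying a rule with the set it treats makes $\nu$ a signed measure, with total mass $\Delta=E(B_0)-E(B_1)$. Put
$$D=\frac{1-T}{e_0}-\frac{T}{e_1},\qquad W(c)=D(B-c).$$
By randomization,
$$\nu(A)=E\{W(c)A(X)\}\quad\text{for every constant }c.\tag{1}$$
The mixture weight of Huang and Fong with parameter $p$ is $W(1-p+\delta e_0)$, with $e_t$ in place of the observed arm fractions.

The pair $S=(T,Y)$ is observed on $n$ independent participants. A *procedure* inspects all these pairs, assays $X$ on participants chosen one at a time, and makes a decision. Each choice may use randomization and all earlier results. Let $\mathcal P$ be the set of all trial distributions with the given $e_0,F_0,F_1$. We regard these margins as known, since they can be estimated without assays; Proposition 1 bounds the cost of estimating them.

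Our main loss is the regret relative to a class $\mathcal A$ of rules,
$$\ell(\nu,\hat A)=\Big\{\sup_{A\in\mathcal A}\nu(A)-\nu(\hat A)\Big\}_+ .\tag{2}$$
The selected rule $\hat A$ need not belong to $\mathcal A$, but earns no credit for beating it. We assume that $\mathcal A$ is pointwise measurable, as linear and polynomial rules are.

### 2.1 The Median Design

Let $c^*$ be a median of $(F_0+F_1)/2$. Write $W=W(c^*)$, with positive and negative parts $W^\pm$, and set
$$L_\pm=E(W^\pm),\qquad L=L_++L_-,\qquad L_{\min}=\min(L_+,L_-).$$
We assume $L_{\min}>0$, since otherwise (1) shows that a constant rule is optimal. Then
$$\nu=L_+Q_+-L_-Q_-,\qquad Q_\pm(A)=E\{W^\pm A(X)\}/L_\pm.\tag{3}$$

A *median design* chooses a sign for each assay, and then samples a new participant with probability proportional to $W^+$ or $W^-$ accordingly. The positive group consists of untreated participants above the median and treated participants below it. The negative group consists of the reverse. Each assay is a draw from $Q_+$ or $Q_-$.

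### 2.2 Theoretical Results for a Fixed Number of Assays

Fix any set $\mathcal N$ of signed measures, any set of decisions, and any nonnegative loss depending on the trial distribution only through $\nu$. Examples include selecting a rule, estimating net benefits, and testing whether any subgroup is harmed. The set $\mathcal N$ can express assumptions such as linearity of the optimal rule. Let $R_{n,m}$ be the minimax risk over $\{P\in\mathcal P:\nu\in\mathcal N\}$ among procedures using at most $m$ assays.

In the corresponding *two-sample problem*, $Q_+$ and $Q_-$ are arbitrary probability distributions with $\nu=L_+Q_+-L_-Q_-\in\mathcal N$. One takes at most $m$ draws, choosing adaptively which distribution to sample, and incurs the same loss. Let $R_m^*$ be its minimax risk.

**Theorem 1**—For all $n\ge m$, $R_{n,m}\ge R_m^*$. For $n=\infty$ equality holds, and it still holds if only median designs are allowed. If the loss is at most $\bar\ell$ and $|W|\le\bar w$, then
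$$R_m^*\le R_{n,m}\le R_m^*+\bar\ell\,P\{\mathrm{Binomial}(n,L_{\min}/\bar w)<m\}.$$

Thus the outcome distributions matter only through $L_+$ and $L_-$. The only feature of the design that depends on the decision problem is the division of assays between the two groups. The last term is exponentially small in $n$ once $n\ge2m\bar w/L_{\min}$. The proof is in Appendix A.

For a binary outcome, let $\rho_t=P\{Y(t)=1\}\in(0,1)$ and suppose $\delta<1$. The four strata have burdens $0,\delta,1,1+\delta$. We may take $c^*=\delta$ if $\rho_0+\rho_1\le1$, and $c^*=1$ otherwise. This gives the following designs.

**Corollary 1**—(i) If $\rho_0+\rho_1\le1$, the median design assays no treated controls. Its positive group is the untreated cases, with $L_+=(1-\delta)\rho_0$. Its negative group mixes treated cases and untreated controls in the ratio $\rho_1:\delta(1-\rho_0)$, and $L_-$ is the sum of these two numbers.

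(ii) If $\rho_0+\rho_1>1$, it assays no untreated cases. Its positive group is the treated controls, with $L_+=(1-\delta)(1-\rho_1)$. Its negative group mixes untreated controls and treated cases in the ratio $(1-\rho_0):\delta\rho_1$, and $L_-$ is again the sum.

In particular, for $\delta=0$ and $\rho_0+\rho_1\le1$, the case-only design is exactly minimax in an unlimited cohort. No rare-disease approximation or risk model is involved. Section 2.3 shows that the threshold is sharp.

Theorem 1 also gives the order of the minimax regret at every budget.

**Corollary 2**—Use the loss (2), with $\nu$ unrestricted. If $\mathcal A$ contains both constant rules and has VC dimension $3\le V<\infty$, then, up to universal constant factors,
$$R_m^*\asymp\min\Big\{L_+,\ L_-,\ \sqrt{L_+L_-V/m}\Big\}.$$

**Proposition 1**—Use the loss (2), with $\nu$ unrestricted. Suppose that $Y$ takes $K$ values and all burdens lie in an interval of length $d$. Condition on the arm sizes $n_0,n_1$. For every $\varepsilon>0$, a procedure using $m$ assays and only the empirical margins has expected regret at most
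$$R_m^*+\varepsilon+2d\sum_{t=0}^1\sqrt{K/n_t}+d\,\beta_n,$$
where $\beta_n$ is the probability that some stratum of positive probability has fewer than $m$ members.

The additional terms do not depend on $\mathcal A$. Both results are proved in Appendix B.

### 2.3 Theoretical Results for a Fixed Fraction of the Cohort

When $m$ is comparable to $n$, the preferred strata may run out. From now on, $S$ takes finitely many values, each with positive probability, the loss is (2), and $\nu$ is unrestricted. A stratified design is a function $\pi(S)\in[0,1]$ giving the fraction assayed in each stratum. Define
$$\mathcal H=\{a(S)\in[0,1]:E(aD)=0,\ E(aDB)=0\},$$
$$\sigma^2(\pi)=\min_c\max_{a\in\mathcal H}E\{aW(c)^2/\pi\}.\tag{4}$$
Here $c$ ranges between the smallest and largest burdens, and $0/0=0$. An element of $\mathcal H$ gives the stratum-specific membership probabilities of a subgroup with zero net benefit. If $\Delta=0$, the maximum is attained at $a\equiv1$.

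Let $\Pi$ be a nonempty compact convex set of designs, and put $\sigma(\Pi)=\min_{\pi\in\Pi}\sigma(\pi)$. A sequence of procedures *follows* $\Pi$ if the distance from its realized sampling fractions to $\Pi$ tends to zero in probability under every $P\in\mathcal P$. Independent sampling with probabilities $\pi$ follows $\{\pi\}$. Every procedure with at most $rn$ assays, however adaptive, follows $\Pi_r=\{\pi:E\pi\le r\}$, where $0<r<1$.

The class of rules enters through a Gaussian problem. Take distinct points $x_1,\dots,x_k$ and positive numbers $w_j$ summing to one. Observe independent $U_j\sim N(u_j,w_j)$, where $u$ is unknown and $\sum_j u_j=0$. Choose $z\in\{0,1\}^k$, with loss
$$\Big\{\max_{A\in\mathcal A}\sum_j u_jA(x_j)-u^Tz\Big\}_+.\tag{5}$$
Let $g(x,w)$ be the minimax risk, and let $\kappa(\mathcal A)=\sup_{k,x,w}g(x,w)$. Maximizing $\sum_jU_jA(x_j)$ and applying Dudley's entropy bound gives $\kappa(\mathcal A)\le C\sqrt V$. Taking $k=2$ shows that $\kappa(\mathcal A)>0$ whenever two rules in $\mathcal A$ have a nonconstant difference, which we assume.

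**Theorem 2**—Let $\Delta=0$ and let $\mathcal A$ have finite VC dimension. Every sequence of procedures following $\Pi$ satisfies
$$\liminf_{n\to\infty}\sqrt n\,\sup_{P\in\mathcal P}E\,\ell(\nu,\hat A)\ge\kappa(\mathcal A)\,\sigma(\Pi).$$
If $\sigma(\pi)<\infty$, independent sampling with probabilities $\pi$ and a suitable $\hat A$ attain the limit $\kappa(\mathcal A)\sigma(\pi)$. Moreover,
$$\sqrt n\,R_{n,\lfloor rn\rfloor}\to\kappa(\mathcal A)\,\sigma(\Pi_r).$$

The constant is a product of one factor for the rules and one for the design. Hence the relative efficiency of two designs is the same for all these classes, and can be computed without knowing $\kappa(\mathcal A)$.

For arbitrary $\Delta$, the same criterion governs a categorical marker with many levels. Let $\kappa_*=\max_{t>0}t\Phi(-t)\approx0.170$, where $\Phi$ is the standard normal distribution function. This constant is familiar from treatment choice and classification (Hirano and Porter, 2009; Kontorovich and Pinelis, 2019).

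**Theorem 3**—Let $\mathcal X$ have $k\ge4$ points and let $\mathcal A$ contain all rules. For any $\Delta$, every sequence of procedures following $\Pi$ satisfies
$$\liminf_{n\to\infty}\sqrt n\,\sup_{P\in\mathcal P}E\,\ell(\nu,\hat A)\ge\kappa_*(\sqrt{k-2}-1)\,\sigma(\Pi).$$
Under independent sampling with probabilities $\pi$, there is a rule for which the corresponding upper limit is at most $\kappa_*\sqrt k\,\sigma(\pi)$.

At an optimal $\pi$, the ratio of these bounds tends to one as $k\to\infty$. Theorems 2 and 3 are proved in Appendices D and E. It remains to minimize (4).

**Proposition 2**—(i) For every $\Delta$ and $r$,
$$\sigma^2(\Pi_r)\ge L_{\min}\big(\sqrt{L_+}+\sqrt{L_-}\big)^2/r.$$
The median design that divides assays in the ratio $\sqrt{L_+}:\sqrt{L_-}$ attains equality whenever its sampling fractions are at most one.

(ii) Let $\Delta=0$. Put $H_\lambda(w)=2\lambda|w|$ for $|w|\le\lambda$, and $H_\lambda(w)=w^2+\lambda^2$ otherwise. For each $r$ there is an optimal design of the form
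$$\pi=\min\{1,|W(c)|/\lambda\},\qquad c\in\arg\min_{c'}E\,H_\lambda\{W(c')\},\tag{6}$$
with $\lambda\ge0$. Conversely, for $\lambda>0$, (6) is optimal for the budget $r=E\pi$.

The function $H_\lambda$ is a multiple of the reverse Huber function (Owen, 2007). The optimal center is thus a median at small budgets and the mean when the budget does not bind. The proof is in Appendix C.

Now let $Y$ be binary and $\delta=0$. A case-only design must use $c=0$ in (4). Take $a=\min(\rho_0,\rho_1)/\rho_t$ on the cases of arm $t$, and $a=0$ on controls. The Cauchy–Schwarz inequality gives
$$\sigma^2(\pi)\ge\min(\rho_0,\rho_1)(\sqrt{\rho_0}+\sqrt{\rho_1})^2/r.$$
If $\rho_0+\rho_1>1$, this strictly exceeds the bound in Proposition 2(i), because $L_+=1-\rho_1<\rho_0$ and $L_-=1-\rho_0<\rho_1$. By Theorem 3, case-only sampling is then strictly suboptimal for small $r$ and large $k$.

## 3. Numerical Comparison

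Consider a 1:1 trial with $\Delta=0$ and a budget that exhausts no stratum. Let stratum $s$ have burden $b_s$, probability $f_s$ within its arm, and a share $q_s$ of the assays. By Theorem 2 and Proposition 2, the number of assays needed for a given minimax regret, relative to the median design, is asymptotically
$$L^{-2}\min_c\sum_s f_s^2(b_s-c)^2/q_s.$$
Table 1 evaluates this formula. The balanced design gives each stratum a quarter of the assays.

**Table 1.** Assays required relative to the median design.

| $\rho_0$ | $\rho_1$ | $\delta$ | Case-only | Control-only | Balanced | Simple random |
|---|---|---|---|---|---|---|
| 0.01 | 0.01 | 0 | 1 | 9801 | 2.00 | 99 |
| 0.25 | 0.25 | 0 | 1 | 9 | 1.80 | 3 |
| 0.25 | 0.20 | 0.05 | ∞ | ∞ | 1.67 | 3.08 |
| 0.60 | 0.60 | 0 | 2.25 | 1 | 1.38 | 1.50 |

In the third row, the median design gives 50% of the assays to untreated cases, 42% to treated cases, and 8% to untreated controls.

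## 4. Data Example

The RV144 trial randomized 16,402 participants equally to vaccine and placebo. Its genetic study assayed 125 cases and 225 controls. We take the infection rates reported by Huang and Fong (2014), $\rho_0=0.00926$ and $\rho_1=0.00641$, as the true margins.

For $\delta=0$, assaying all cases gives $\sigma^2=4\rho_1$. Assaying everyone gives $\sigma^2=4\rho_1(1-\rho_0)/(1-\rho_0+\rho_1)$. More than 16,000 additional assays would therefore reduce $\sigma$ by only 0.3%.

For $\delta=0.00285$ we have $\Delta=0$, and controls are necessary. The first-order condition in (6) shows that, after all cases, it is optimal to assay only placebo controls until their sampling fraction reaches
$$\frac{\delta(2-\rho_0-\rho_1)}{(1-\delta)\rho_0+\rho_1}\approx0.36.$$
With all cases and 225 placebo controls, the asymptotic minimax regret is 1.2% above that of assaying the entire trial. With 225 vaccinated controls instead, it is 1.5% above. For so rare an outcome, the choice of control arm matters little.

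## 5. Discussion

The freedom to recenter the weights allows one stratum of a binary trial to go unassayed, and Theorem 1 shows that omitting the right one costs nothing in minimax risk in a large cohort. Under the median design, (3) is a two-class criterion with constant weights within each class. The ramp-loss algorithm of Huang and Fong therefore applies directly, although we do not claim that it attains the minimax risk.

Optimality here is a worst-case property for questions about net benefit. A trusted risk model, or an additional interest in prognosis, may favor other designs. The rule attaining the constant in Theorem 2 may lie outside $\mathcal A$ and is not intended for computation. When $\Delta\ne0$ and a positive fraction of the cohort is assayed, we have not determined the sharp constant for a general class.

## 6. Appendix

### Appendix A. Proof of Theorem 1

*Lower bound.* Let $\omega$ be uniform on $(0,1)$, and use the classical countermonotone coupling
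$$B_0=F_0^{-1}(\omega),\qquad B_1=F_1^{-1}(1-\omega).\tag{7}$$
The median satisfies $F_0(c^*)+F_1(c^*)\ge1\ge F_0(c^*-)+F_1(c^*-)$. Both burdens exceed $c^*$ only if $F_0(c^*)<\omega<1-F_1(c^*)$, which is impossible. Both fall below $c^*$ only if $1-F_1(c^*-)\le\omega\le F_0(c^*-)$, which has probability zero. Thus $B_0-c^*$ and $c^*-B_1$ almost surely do not have opposite signs. Consequently
$$E(B_0-B_1)_+=E(B_0-c^*)_++E(c^*-B_1)_+=L_+,\qquad E(B_1-B_0)_+=L_-.\tag{8}$$

Given any $Q_+,Q_-$, draw $X$ from $Q_+$ if $B_0>B_1$ and from $Q_-$ otherwise, and draw $T$ independently. This trial belongs to $\mathcal P$. By (8), its net benefit is $L_+Q_+-L_-Q_-$.

Any trial procedure can now be run within the two-sample problem. Generate $(T_i,B_{0i},B_{1i})$ for the whole cohort, which requires no knowledge of $Q_\pm$, and show the procedure the pairs $S_i$. When it assays a new participant $i$, return a draw from $Q_+$ if $B_{0i}>B_{1i}$, and from $Q_-$ otherwise. In the trial just constructed, the markers are conditionally independent with exactly these distributions. The decision therefore has the same law as in that trial, and at most $m$ draws are used. Hence $R_m^*\le R_{n,m}$.

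*Upper bound.* Fix a two-sample procedure and $P\in\mathcal P$, and define $Q_\pm$ by (3). Suppose first that $|W|\le\bar w$. When a draw from $Q_\pm$ is requested, go through previously unexamined participants, accepting each with probability $W^\pm/\bar w$. Assay the first one accepted. Given the past, that participant's marker has law $Q_\pm$.

Each participant is accepted with conditional probability at least $L_{\min}/\bar w$. The probability of exhausting the cohort is thus at most the stated binomial probability, and is zero if $n=\infty$.

If $W$ is unbounded and $n=\infty$, first draw an integer $j\ge1$ with probability $E[W^\pm I\{j-1<W^\pm\le j\}]/L_\pm$. Then use the acceptance probability $W^\pm I\{j-1<W^\pm\le j\}/j$. The accepted marker again has law $Q_\pm$. ∎

### Appendix B. Proofs of Corollary 2 and Proposition 1

*Corollary 2, upper bound.* By (3), one of the constant rules has regret at most $L_{\min}$ for all $Q_\pm$. This suffices if $V/m>L_{\min}/L$.

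Otherwise, choose each sign independently with probabilities $L_\pm/L$, and use it as a class label. A rule $A$ has classification error $\{L_+-\nu(A)\}/L$, so the best error $q$ in $\mathcal A$ is at most $L_{\min}/L$. Mathiasen et al. (2026, Theorem 1) give a single learner whose excess error, for each $\zeta\in(0,1)$ and with probability at least $1-\zeta$, is at most
$$C\left[\sqrt{q\{V+\log(48/\zeta)\}/m}+\{V+\log(48/\zeta)\}/m\right].$$
Integrate this bound, multiply by $L$, and use $LL_{\min}\le2L_+L_-$.

*Corollary 2, lower bound.* We use Assouad's method. Suppose $L_+\ge L_-$; otherwise exchange the roles of $Q_+$ and $Q_-$. Take a shattered set consisting of a point $x_0$ and $l=\lfloor(V-1)/2\rfloor\ge V/4$ pairs. Let $Q_-$ be uniform on the $2l$ paired points. For $s\in\{-1,1\}^l$, let $Q_+$ put masses $(L_-/L_+)(1\pm s_j\varepsilon)/(2l)$ on pair $j$, and its remaining mass on $x_0$. Take
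$$\varepsilon=\min\{1/2,\sqrt{lL_+/(6mL_-)}\}.$$

By the chain rule, changing one $s_j$ gives a Kullback–Leibler divergence of at most
$$m\frac{L_-}{lL_+}\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3m\varepsilon^2L_-}{lL_+}\le\frac12$$
under any adaptive procedure. By Pinsker's inequality, with $s$ uniform, the first point of each pair is wrongly assigned with probability at least $1/4$. Each such error costs $\varepsilon L_-/(2l)$. The expected regret is therefore at least $\varepsilon L_-/8$, which has the stated order. ∎

*Proposition 1.* Let $f_s,\hat f_s$ be the true and empirical stratum probabilities within arms, and put $\tau=\sum_s|\hat f_s-f_s|$. Then $E\tau\le\sum_t\sqrt{K/n_t}$. Compute the empirical median $\hat c$ and constants $\hat L_\pm$, and run a two-sample procedure that is within $\varepsilon$ of minimax for these constants. (If one of them is zero, a constant rule will do.) For each draw, choose a stratum of the requested sign with probability proportional to $\hat f_s|b_s-\hat c|$, and assay a new member.

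Condition on all the $S_i$, and suppose that every stratum has at least $m$ members. We then have an exact two-sample problem. Its signed measure $\tilde\nu$ is obtained from (1), at $c=\hat c$, by replacing $f_s$ with $\hat f_s$. Hence $|\tilde\nu-\nu|(\mathcal X)\le d\tau$.

Also, $L=\min_c\sum_sf_s|b_s-c|$ and $L_\pm=(L\pm\Delta)/2$. Therefore
$$|\hat L_+-L_+|+|\hat L_--L_-|=\max(|\hat L-L|,|\hat\Delta-\Delta|)\le d\tau.$$
The loss (2) is 1-Lipschitz in $\nu$ for the total variation norm. Each of the two replacements thus costs at most $d\tau$. On the remaining event the regret is at most $d$. ∎

### Appendix C. Proof of Proposition 2

(i) Under the coupling (7), let $\alpha=L_{\min}/L_+$ if $B_0>B_1$, and $\alpha=L_{\min}/L_-$ otherwise. By randomization and (8), $a^*=E(\alpha\mid S)$ belongs to $\mathcal H$. Note for later use that $a^*>0$. For any $c$ and $\pi\in\Pi_r$, the Cauchy–Schwarz and triangle inequalities give
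$$\big[rE\{a^*W(c)^2/\pi\}\big]^{1/2}\ge E\{\sqrt\alpha\,(|B_0-c|+|B_1-c|)\}\ge E(\sqrt\alpha\,|B_0-B_1|).$$
By (8), the right side equals $\sqrt{L_{\min}}(\sqrt{L_+}+\sqrt{L_-})$.

The stated design has $\pi=r|W|/\{\sqrt{L_\pm}(\sqrt{L_+}+\sqrt{L_-})\}$ on $\{\pm W>0\}$, and $\pi=0$ elsewhere. Every $a\in\mathcal H$ satisfies $E(aW^+)=E(aW^-)\le L_{\min}$. Substitution in (4), with $c=c^*$, gives the matching upper bound.

(ii) The function $E\{W(c)^2/\pi\}$ is jointly convex and lower semicontinuous in $(c,\pi)$. It is finite at the strictly feasible design $\pi\equiv r/2$. A constrained minimizer therefore minimizes $E\{W(c)^2/\pi+\lambda^2\pi\}$ for some $\lambda\ge0$. Conversely, a minimizer of this Lagrangian is optimal for its own budget. Finally,
$$\min_{0\le\pi\le1}(w^2/\pi+\lambda^2\pi)=H_\lambda(w).$$
The minimizer is $\pi=\min(1,|w|/\lambda)$. It is unique unless $w=\lambda=0$, when $\pi$ can be reduced to zero at no cost. ∎

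### Appendix D. Lower Bounds in Theorems 2 and 3

*A least favorable direction.* Fix $\eta>0$. The function $E\{aW(c)^2/(\pi+\eta)\}$ is continuous, convex in $(c,\pi)$ and linear in $a$. It therefore has a saddle point $(c,\pi,a)$ with $\pi\in\Pi$ and $a\in\mathcal H$. If $\Delta=0$ we take $a\equiv1$. The saddle value $v_\eta$ is positive because $a^*>0$. By monotonicity and compactness, $v_\eta\uparrow\sigma^2(\Pi)$ as $\eta\downarrow0$.

Put $\psi=W(c)/\{(\pi+\eta)v_\eta\}$. For fixed $a$ and $\pi$, the unconstrained minimizer in $c$ is a weighted mean of burdens, so the derivative in $c$ vanishes at the saddle point. Together with the first-order condition in $\pi$, this gives
$$E(aD\psi)=0,\qquad E(aDB\psi)=1,\qquad \max_{\pi'\in\Pi}E(a\psi^2\pi')=E(a\psi^2\pi)\le1/v_\eta.\tag{9}$$

*A submodel.* Fix $x_j,w_j$ as in (5), and a further point $x_0$, which is not needed if $a\equiv1$. For $\sum_ju_j=0$ and large $n$, set
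$$P_u(X=x_j\mid S)=a\,(w_j+\psi u_j/\sqrt n),\qquad P_u(X=x_0\mid S)=1-a.$$
By (9) and $a\in\mathcal H$, $X$ is independent of $T$. Drawing $B_t$ given $X$ from the law of $B$ given $(X,T=t)$ therefore defines a member of $\mathcal P$. It has $\nu(\{x_j\})=u_j/\sqrt n$ for $j\ge1$.

*The limit experiment.* The law of $S$ does not depend on $u$. An assay multiplies the likelihood ratio of $P_u$ to $P_0$ by $1+\psi u_j/(w_j\sqrt n)$ if $X=x_j$, and by one if $X=x_0$. Under $P_0$, these factors minus one are martingale differences of size $O(n^{-1/2})$. Their conditional variances sum to $J_n\|u\|^2$, where
$$\|u\|^2=\sum_ju_j^2/w_j,\qquad J_n=n^{-1}\sum_{i\text{ assayed}}a(S_i)\psi(S_i)^2.$$
Since the procedures follow $\Pi$, (9) gives $J_n\le1/v_\eta+o_P(1)$.

Fix $J>1/v_\eta$. Following the augmentation device of Armstrong (2022), supply one more observation, normal with mean $(J-J_n)_+^{1/2}u$ and covariance $\mathrm{diag}(w)$. Taylor expansion and the martingale central limit theorem show that the augmented likelihood ratio satisfies
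$$\log\Lambda_n(u)=M_n(u)-J\|u\|^2/2+o_P(1),$$
where $M_n(u)$ is linear in $u$ and converges to $N(0,J\|u\|^2)$. The likelihood ratios thus converge jointly to those of the experiment $N\{u,\mathrm{diag}(w)/J\}$.

Write $\ell(u,z)$ for (5). In both theorems, $\sqrt n$ times the regret is at least $\ell(u,z)$ at $z_j=\hat A(x_j)$. For a finitely supported prior $(p_u)$, the scaled Bayes risk is therefore at least
$$E_0\min_z\sum_up_u\,\ell(u,z)\Lambda_n(u).$$
By the portmanteau theorem, its lower limit is at least the Gaussian Bayes risk. With finitely many actions, the minimax risk is the supremum of Bayes risks over finitely supported priors (Le Cam, 1986, Chapter 2). We obtain the lower bound $g(x,w)/\sqrt J$. Letting $J\downarrow1/v_\eta$ and then $\eta\downarrow0$ gives $g(x,w)\sigma(\Pi)$. Taking the supremum over $(x,w)$ proves the lower bound in Theorem 2.

*Theorem 3.* Put $l=k-2$, and use the $l+1$ points other than $x_0$. Take $w_j=1/(l+\sqrt l)$ for $j\le l$, and $w_{l+1}=1/(\sqrt l+1)$. Let $u_1,\dots,u_l$ be independent and uniform on $\{-t,t\}$, with $u_{l+1}=-\sum_{j\le l}u_j$.

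Given the other signs, deciding the sign of $u_j$ is a test between normal distributions at Mahalanobis distance $2t(\sqrt l+1)$. Its error probability is at least $\Phi\{-t(\sqrt l+1)\}$, and each error costs $t$. Optimizing $t$ gives
$$g(x,w)\ge\kappa_*l/(\sqrt l+1)\ge\kappa_*(\sqrt l-1).\qquad∎$$

### Appendix E. Upper Bounds in Theorems 2 and 3

Suppose $\sigma=\sigma(\pi)<\infty$, and let $c$ attain the minimum in (4). Since $a^*>0$, we have $\pi>0$ wherever $W(c)\ne0$. Set $Z=W(c)/\pi$ for an assayed participant, and $Z=0$ otherwise. The pairs $(Z_i,X_i)$ are independent and identically distributed, $Z$ is bounded uniformly over $\mathcal P$, and $X$ is observed whenever $Z\ne0$. By (1), $E\{ZA(X)\}=\nu(A)$. Define the measure $\mu(A)=E\{Z^2A(X)\}$, and let $\hat\nu,\hat\mu$ denote empirical versions.

*Theorem 2.* Here $\mu(\mathcal X)=\sigma^2$. Fix small $\eta,\varepsilon>0$. Split the cohort into two blocks of size $n'=\lfloor\eta n\rfloor$ and a third of size $n''=n-2n'$. All bounds below are uniform over $\mathcal P$.

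Step 1: a finite list of rules. On the first block, take a maximal $\varepsilon$-separated subset of $\mathcal A$ for the distance $\hat\mu(A\triangle A')$. By the VC packing bound, its size is at most a constant $N(\varepsilon)$. Group the rules by their nearest member of this subset, and list one maximizer of $\hat\nu$ from each group. Every $A$ then has a listed $A'$ with
$$\hat\mu(A\triangle A')\le2\varepsilon,\qquad \nu(A)-\nu(A')\le(\hat\nu-\nu)(A'-A).$$

The classes $\{Z^2|A-A'|\}$ and $\{Z(A-A')\}$ are bounded and have polynomial uniform covering numbers. Hence, outside an event of exponentially small probability, all these pairs have $\mu(A\triangle A')\le3\varepsilon$. For such a class, restricted to functions with second moment at most $3\varepsilon$, the expected supremum of the normalized empirical process is at most $C\{\varepsilon\log(1/\varepsilon)\}^{1/2}+o(1)$ (van der Vaart and Wellner, 2011, Theorem 2.1). Since regret never exceeds $L$,
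$$\limsup_n\sqrt n\,E\Big\{\sup_{\mathcal A}\nu-\max_{\rm list}\nu\Big\}\le C\{\varepsilon\log(1/\varepsilon)/\eta\}^{1/2}.\tag{10}$$

Step 2: a nearly Gaussian observation. Condition on the first block. The list partitions $\mathcal X$ into $k\le2^{N(\varepsilon)}$ nonempty cells $\mathcal X_j$. Put $u_j=\sqrt{n''}\,\nu(\mathcal X_j)$, so that $\sum_ju_j=0$. Let $\Sigma$ be the covariance of $(ZI\{X\in\mathcal X_j\})_j$, and let $\hat\Sigma$ be its empirical version on the second block.

Fix $\gamma>0$. Let $v_j$ be the least multiple of $\gamma$ not below $\hat\mu(\mathcal X_j)+\gamma$, computed on that block. Then $\mathrm{diag}(v)-\hat\Sigma\succeq\gamma I$. With probability tending to one, $\sum_jv_j\le\sigma^2+3k\gamma$. From the third block form
$$U=\sqrt{n''}\{\hat\nu(\mathcal X_j)\}_j+N\{0,\mathrm{diag}(v)-\hat\Sigma\},$$
generating the normal vector independently.

Given the first two blocks, $U-u$ has a bounded second moment, and its total variation distance from $N\{0,\mathrm{diag}(v)\}$ is $o_P(1)$. To verify uniformity, take any sequence of distributions, partitions and estimates with $\hat\Sigma-\Sigma\to0$. Pass to a subsequence with $k,v$ fixed and $\Sigma$ convergent. The central limit theorem for bounded triangular arrays gives weak convergence. Because $U-u$ contains an independent $N(0,\gamma I)$ summand, its densities converge pointwise, and Scheffé's lemma applies.

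Step 3: the decision. Let $\ell_0(u,z)$ be the loss (5) with the maximum restricted to listed rules and one point chosen from each cell. This restriction only decreases the loss. By scaling, there is a decision $z(U)$ whose Gaussian risk is at most $\kappa(\mathcal A)(\sum_jv_j)^{1/2}+\gamma$ for all $u$ summing to zero. Only finitely many vectors $v$ and patterns of listed rules can occur, so we fix one such decision for each combination.

Fix $M>0$. Whenever $\ell_0(U,z)>M$, replace $z$ by the listed labeling that maximizes $U^Tz$. Put $\tau=\|U-u\|_1$. If $\tau\le M$, this replacement cannot increase the true loss. Whenever it is made, the resulting loss is at most $\tau$. The Gaussian risk therefore increases by at most $E\tau^2/M$.

The modified loss lies between $0$ and $M+\tau$, and so is uniformly integrable. By Step 2, its actual and Gaussian expectations differ by $o(1)$. Let $\hat A$ equal $z_j$ on $\mathcal X_j$. Its regret is at most $\sup_{\mathcal A}\nu-\max_{\rm list}\nu+\ell_0(u,z)/\sqrt{n''}$. Letting $n\to\infty$, then $M\to\infty$, then $\gamma\to0$, and using (10), bounds $\sqrt n$ times its expected regret by
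$$C\{\varepsilon\log(1/\varepsilon)/\eta\}^{1/2}+\kappa(\mathcal A)\sigma/\sqrt{1-2\eta}.$$
Now let $\varepsilon\to0$ and then $\eta\to0$. A diagonal sequence of procedures attains $\kappa(\mathcal A)\sigma$.

For a strict budget of $\lfloor rn\rfloor$ assays, apply this result to $(1-\eta)\pi$, with $\pi$ optimal in $\Pi_r$. Stop and treat no one if the budget would be exceeded, an event of exponentially small probability. Since $\sigma\{(1-\eta)\pi\}=\sigma(\pi)/\sqrt{1-\eta}$, the last assertion follows on letting $\eta\to0$.

*Theorem 3.* Treat level $j$ if $\hat\nu(\{j\})>0$, using the whole cohort. Along any sequence $P_n\in\mathcal P$, pass to a subsequence on which $P_n(X=j\mid S)\to a_j(S)$ and $\sqrt n|\nu(\{j\})|\to t_j\in[0,\infty]$ for every $j$.

A level with $t_j=\infty$ contributes nothing to the limiting scaled regret, by Chebyshev's inequality. For the other levels, put $\mu_j=E\{a_jW(c)^2/\pi\}$. If $\mu_j=0$ the contribution is again zero. Otherwise, the central limit theorem gives the contribution
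$$t_j\Phi(-t_j/\sqrt{\mu_j})\le\kappa_*\sqrt{\mu_j}.$$
The sum of the $a_j$ over levels with $t_j<\infty$ belongs to $\mathcal H$, so the corresponding $\mu_j$ sum to at most $\sigma^2$. The Cauchy–Schwarz inequality gives the bound $\kappa_*\sqrt k\,\sigma$. ∎
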